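# Approximating Quantitative Judgment Aggregation below log n for Concave Losses and Polynomially Bounded Integer Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantitative judgment aggregation assigns scores to $n$ contestants so that score differences fit observed margins. Concave losses limit the influence of outliers, but they make the problem NP-hard. For the most extreme such loss, which counts the results that are not fitted exactly, the best approximation ratio we know of is the $O(\log n)$ obtained for unique games in 2006. We give a randomized algorithm with expected ratio $O(\log^{3/4} n)$ for every nondecreasing concave loss that vanishes at zero. It takes integer margins and runs in expected time polynomial in the input size and the largest margin. The main step is a rounding method whose loss does not depend on the number of possible scores. The method also applies to unique games over any explicitly given alphabet: if a $1-\varepsilon$ fraction of the constraints can be satisfied, it satisfies a $1-O(\sqrt{\varepsilon}\,\log^{1/4}n)$ fraction.

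## 1 Introduction

In *quantitative judgment aggregation* (QJA), each input states by how much one alternative is better than another, and a rule turns these inputs into one score per alternative. The model comes from social choice [9, 10]. Zhang, Cheng and Conitzer [22] applied it to contests, where the inputs are observed margins and the output is a leaderboard. They studied the rules that minimize the sum of the $p$-th powers of the errors, and argued that stronger noise calls for a smaller $p$. They also proved a dichotomy: the problem is tractable for $p\ge1$ and NP-hard for $0<p<1$. Neither their paper nor its later version [21] gives an approximation algorithm for the hard case.

This raises the question of how well the robust rules can be approximated. We study it for all concave losses, including truncated losses and the limit $p\to0$. In that limit the task is to discard results of minimum total weight so that the remaining equations $x_a-x_b=y$ are consistent.

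This limit is a *unique game*, and it meets a long-standing barrier. For unique games with $k$ labels, Gupta and Talwar [12] achieve ratio $O(\log n)$, and Chlamtac, Makarychev and Makarychev [8] achieve $O(\sqrt{\log n\log k})$. A leaderboard may need $n$ or more distinct scores, and then neither bound is below $\log n$.

We obtain ratio $O(\log^{3/4}n)$ for every concave loss, in expected polynomial time when the margins are polynomially bounded integers (Theorem 1). To our knowledge, no $o(\log n)$ ratio was known for this class of losses, or even for difference equations modulo $k=\operatorname{poly}(n)$.

The main new idea concerns random walks through the results. A closed walk is *consistent* if its margins add up to zero. We show that a good semidefinite solution forces a random closed walk of duration $t$ to be consistent with probability at least $e^{-t/2}$. In effect, the walk leaves each contestant only $e^{O(t)}$ candidate scores, however many were possible at first. Restricting attention to the walk loses a factor of about $\sqrt{(\log n)/t}$, and choosing among the candidates loses about $\sqrt t$. These losses add, so $t=\sqrt{\log n}$ gives $\log^{1/4}n$. Preparing the semidefinite solution costs another factor of $\sqrt{\log n}$.

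### 1.1 Motivating Examples

Two natural approaches fall short.

**Example 1.** The tractable $\ell_1$ rule can discard far too much. Take contestants $o,v_1,\dots,v_{4N}$. Each $v_i$ beat $o$ by $i$ units, with weight $1$, and tied with $v_{i+1}$, with weight $N$. Giving all the $v_i$ the same score discards weight at most $4N$. Now fix $x_o=0$ and write the $\ell_1$-loss as an integral over level sets. For $N<i<3N$, the unique cheapest set at any level between $i$ and $i+1$ is $\{v_j:j>i\}$. So every $\ell_1$ optimum breaks at least $2N-1$ ties, and discards $\Omega(n)$ times too much weight.

**Example 2.** The linear program that fractionally discards a result from every inconsistent cycle cannot certify a ratio below order $\log n$. Take a 3-regular graph of girth $\Omega(\log n)$, with unit weights and independent uniform margins in $\{1,\dots,n\}$. The linear program has value $O(n/\log n)$. Any $1.1n$ results contain at least $0.1n$ independent cycles, so they are consistent with probability at most $n^{-0.1n}$. By a union bound, with high probability $\Omega(n)$ results must be discarded.

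### 1.2 Additional Related Work

**Unique games.** Khot's conjecture [13] is equivalent to its special case for difference equations modulo $k$ [14], and it implies hardness over the integers [18]. Under this conjecture, no constant ratio is possible in Theorem 1. If all but an $\varepsilon$ fraction of the constraints can be satisfied, Trevisan's algorithm [20] violates an $O((\varepsilon\log n)^{1/3})$ fraction, and that of Charikar, Makarychev and Makarychev [5] violates $O(\sqrt{\varepsilon\log k})$. For $k\ge n$, these bounds and those of [8, 12] tend to zero only if $\varepsilon=o(1/\log n)$. Ours does so for $\varepsilon=o(1/\sqrt{\log n})$.

**Techniques we build on.** Arora, Barak and Steurer [2] use traces of random walks to find small non-expanding sets. The Gaussian reweighting in our rounding follows Barak et al. [4], who lose a factor depending on $k$. Lemma 3 is a form of the Arora–Rao–Vazirani theorem [3], which gives ratio $O(\sqrt{\log n})$ for two labels [1]. Its proof combines Gaussian maxima over neighborhoods, as in [19], with the Gaussian averaging used for Lipschitz extension in [17]. The selection of scales in Lemma 1 follows work on simultaneous network design [11].

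**Labeling and synchronization.** Metric labeling with a truncated linear metric has a constant-factor approximation [6], but its pairwise terms contain no margins. Robust synchronization methods [7, 15] recover scores under assumptions on the noise or the graph. We make no such assumptions.

## 2 Quantitative Judgment Aggregation with Concave Loss

**Definition 1 (QJA with Concave Loss).** An instance has a set $V$ of $n\ge3$ contestants and a list of results $e=(a,b,y)$ with positive rational weights $w_e$. Here $a\ne b$, and the margin $y$ is an integer with $|y|\le Y$, for an integer $Y\ge 1$. The *residual* of $x\in\mathbb R^V$ on $e$ is $r_e(x)=x_a-x_b-y$. A *concave loss* is a nondecreasing concave function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$. The goal is to minimize
$$\operatorname{cost}_\phi(x)=\sum_e w_e\,\phi(|r_e(x)|).$$

Examples are $r^p$ for $0<p\le1$, the truncated loss $\min(r/\tau,1)$, and the $\ell_0$-loss $\mathbf 1[r>0]$. We write $W=\sum_e w_e$ and $w_{\min}=\min_e w_e$. Logarithms are natural. As is customary, we describe algorithms using exact semidefinite solutions, matrix exponentials and Gaussian samples.

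**Theorem 1.** *There is a randomized algorithm that, given an instance with integer margins bounded by $Y$, runs in expected time polynomial in the input size and $Y$, and outputs $x\in\mathbb Z^V$ such that, for every concave loss $\phi$,*
$$\mathbb E\operatorname{cost}_\phi(x)\le C(\log n)^{3/4}\inf_{x'\in\mathbb R^V}\operatorname{cost}_\phi(x').$$
*Here $C$ is an absolute constant.*

The proofs are in Appendix A, except for the extension to general unique games, which is in Appendix B.

### 2.1 Reduction to One Truncated Loss on a Circle

Let $T_\tau(x)=\sum_e w_e\min(|r_e(x)|/\tau,1)$. On a bounded range of integers, every concave loss is a nonnegative combination of truncated losses. The next lemma lets us treat these one at a time.

**Lemma 1.** *Given vectors $x^1,\dots,x^R\in\mathbb R^V$, we can sample in polynomial time a vector $X$ such that $\mathbb E\,T_\tau(X)=O(T_\tau(x^\tau))$ for every $\tau\in\{1,\dots,R\}$, with an absolute implied constant.*

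Next we wrap the scores around a circle. Let $|r|_k$ be the distance from $r$ to the nearest multiple of $k$. For $x\in(\mathbb R/k\mathbb Z)^V$, let
$$T^\circ_\tau(x)=\sum_e w_e\min(|r_e(x)|_k/\tau,1).$$

**Lemma 2.** *Let $\tau$ be a positive integer and $k=20n(Y+\tau)$. Then $\min_{\mathbb Z_k^V}T_\tau^\circ\le\inf_{\mathbb R^V}T_\tau$. Moreover, from any $x\in(\mathbb R/k\mathbb Z)^V$ we can compute in polynomial time an $x'\in\mathbb R^V$ with $T_\tau(x')\le T^\circ_\tau(x)$.*

## 3 Approximation Algorithms

Throughout this section, fix integers $\tau\ge1$ and $k\ge20\tau$. A *frequency* is a number $\theta=2\pi j/k$ with $0\le j<k$.

Let $\eta:\mathbb Z_k\to\mathbb R$ be the tent function $(\tau-|s|_k)_+$, scaled to have Euclidean norm $1$. By Parseval's identity,
$$\mu(\theta)=\frac1k\Big|\sum_s\eta(s)e^{i\theta s}\Big|^2$$
is a probability distribution on frequencies. On a first reading one may take $\tau=1$, which corresponds to the $\ell_0$-loss. Then $\eta$ is a point mass and $\mu$ is uniform.

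**Definition 2 (Vector Solution).** A *vector solution with lengths* $\ell_e>0$ consists of complex unit vectors $z_v^\theta$, one for each contestant and frequency, such that every result $e=(a,b,y)$ satisfies
$$\mathbb E_{\theta\sim\mu}\|z_a^\theta-e^{i\theta y}z_b^\theta\|^2\le\ell_e^2.$$
Its *volume* is $\sum_e w_e\ell_e$.

### 3.1 Finding a Vector Solution of Small Volume

Semidefinite programming can minimize a sum of squared lengths, but the volume is a sum of unsquared lengths. Constraints along walks bridge this difference.

**Lemma 3.** *Let $\mathrm{OPT}^\circ=\min_{\mathbb Z_k^V}T_\tau^\circ$, and suppose it is positive. In time polynomial in the input size and $k$, we can find a vector solution of volume $O(\sqrt{\log n})\cdot\mathrm{OPT}^\circ$.*

### 3.2 Rounding with a Loss Independent of the Number of Scores

**Theorem 2.** *Given a vector solution with lengths $\ell_e$, we can find, in expected time polynomial in the input size and $k$, a vector $x\in(\mathbb R/k\mathbb Z)^V$ with*
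$$T_\tau^\circ(x)\le2000(\log n)^{1/4}\sum_e w_e\ell_e.$$

We now state the inequality behind this theorem. Discard contestants with no results, and put
$$c_e=w_e/\ell_e,\qquad m_v=\sum_{e\ni v}w_e\ell_e.$$
Thus $\sum_{e\ni v}c_e\ell_e^2=m_v$ for every $v$. Define Hermitian matrices $L_\theta$ by
$$\psi^*L_\theta\psi=\sum_{e=(a,b,y)}c_e\left|\frac{\psi_a}{\sqrt{m_a}}-e^{i\theta y}\frac{\psi_b}{\sqrt{m_b}}\right|^2,$$
and let
$$Z(t)=\operatorname{tr}e^{-tL_0},\qquad \widehat Z(t)=\mathbb E_{\theta\sim\mu}\operatorname{tr}e^{-tL_\theta}.$$
The quantity $Z(t)$ is the total weight of closed walks of duration $t$. When $\tau=1$, $\widehat Z(t)$ is the weight of those whose margins sum to zero modulo $k$.

**Lemma 4.** *If there is a vector solution with lengths $\ell_e$, then $\widehat Z(t)\ge e^{-t/2}Z(t)$ for all $t\ge0$.*

### 3.3 Consequences for Difference Equations and Unique Games

**Corollary 1.** *Consider weighted equations $x_a-x_b=y$ in $n$ variables, either modulo $k$ or over the integers with $|y|\le Y$. Let the minimum violated weight be $\varepsilon W$. In expected time polynomial in the input size and $k$ (respectively $Y$), we can find an assignment that violates weight*
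$$O\big(\min\{\varepsilon\log^{3/4}n,\ \sqrt\varepsilon\,\log^{1/4}n\}\big)\cdot W.$$

The second bound needs no algebraic structure. In a unique game, each constraint $e=(a,b,\pi)$, with $a\neq b$, requires $x_a=\pi(x_b)$ for a given permutation $\pi$ of the $k$ labels.

**Theorem 3.** *Given a weighted unique game on $n$ variables with minimum violated weight $\varepsilon W$, we can find, in expected time polynomial in the input size and $k$, an assignment that violates weight $O(\sqrt\varepsilon\,\log^{1/4}n)\cdot W$. The implied constant does not depend on $k$.*

## Broader Impact and Limitations

Robust losses limit the effect of a mistimed or manipulated result on a leaderboard, and our results give them a worst-case approximation guarantee. The algorithm is a theoretical one: it solves large semidefinite programs, has large constants, and has not been tested on data. Its running time depends polynomially on $Y$ rather than on $\log Y$. We do not claim that the exponent $3/4$ is optimal, either for the whole class or for any particular loss. For general unique games we prove only Theorem 3, and not the ratio $O(\log^{3/4}n)$.

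## A Omitted Proofs

We regard complex vector spaces as real Euclidean spaces, with $\langle z,z'\rangle=\operatorname{Re}(z^*z')$. For unit vectors $z,z'$ and reals $\alpha,\alpha'$,
$$\|\alpha z-\alpha'z'\|^2=(\alpha-\alpha')^2+\alpha\alpha'\|z-z'\|^2.\tag{1}$$

We also use *shifted rounding*: replace every $x_v$ by $\lfloor x_v+\xi\rfloor$, for one uniform $\xi\in[0,1)$. This rounds each difference $x_a-x_b$ to an adjacent integer and preserves its expectation. For integer $\tau$, the truncated loss is linear between consecutive integers. Hence shifted rounding preserves $T_\tau$ and $T_\tau^\circ$ in expectation.

### A.1 The Reductions

*Proof of Lemma 1.* If some $T_\tau(x^\tau)$ is zero, return $x^\tau$. Otherwise, round both entries of each pair $(T_\tau(x^\tau),\,\tau T_\tau(x^\tau))$ up to powers of two. Keep one vector for each coordinatewise minimal pair.

This gives vectors $u_1,\dots,u_J$ with pairs $(\alpha_j,\beta_j)$, ordered so that $\alpha_{j+1}\ge2\alpha_j$ and $\beta_{j+1}\le\beta_j/2$. Since $T_s$ is nonincreasing in $s$ and $sT_s$ is nondecreasing,
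$$T_s(u_j)\le\max(\alpha_j,\beta_j/s)\quad\text{for all }s>0.$$

Set $X_1=u_1$. For $j\ge2$, set $s_j=\beta_{j-1}/\alpha_j$ and
$$X_j=u_j+s_j\big\lfloor(X_{j-1}-u_j)/s_j+\xi_j\big\rfloor,$$
with independent uniform shifts $\xi_j\in[0,1)$. Output $X=X_J$.

Let $\Delta_e=r_e(X_{j-1})-r_e(u_j)$. Then $r_e(X_j)-r_e(u_j)$ is an unbiased rounding of $\Delta_e$ to an adjacent multiple of $s_j$. Define
$$B_j=\mathbb E\sum_e w_e\min(|\Delta_e|/s_j,1),\qquad B_1=0.$$
The expected weight of results with $r_e(X_j)\ne r_e(u_j)$ is at most $B_j$. Also,
$$\mathbb E\sum_e w_e|r_e(X_j)-r_e(X_{j-1})|\le2s_jB_j.$$

By subadditivity,
$$B_j\le B_{j-1}+T_{s_j}(u_{j-1})+T_{s_j}(u_j)\le B_{j-1}+2\alpha_j.$$
Thus $B_j\le4\alpha_j$ and $2s_jB_j\le8\beta_{j-1}$. For every $j$,
$$\mathbb E\,T_\tau(X)\le T_\tau(u_j)+4\alpha_j+\frac8\tau\sum_{l>j}\beta_{l-1}\le21\max(\alpha_j,\beta_j/\tau).$$
Finally, some retained pair has $\alpha_j\le2T_\tau(x^\tau)$ and $\beta_j\le2\tau T_\tau(x^\tau)$. □

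*Proof of Lemma 2.* For the first claim, apply shifted rounding and reduce modulo $k$.

For the second, represent each residual by $r_e\in(-k/2,k/2]$, and keep the results with $|r_e|<\tau$. Around a simple cycle of kept results, the signed sum of $y_e+r_e$ is a multiple of $k$. Its absolute value is at most $n(Y+\tau)<k$, so it is zero. Propagating scores along a spanning forest therefore gives a real vector with residual $r_e$ on every kept result. Every other result already paid its full weight. □

### A.2 Constructing the Vector Solution

The unscaled tent has squared norm $\tau(2\tau^2+1)/3$, and its squared increments sum to $2\tau$. Therefore
$$\mathbb E_\mu|1-e^{i\theta}|^2=\sum_s(\eta(s+1)-\eta(s))^2\le3/\tau^2.\tag{2}$$

*Proof of Lemma 3.* Put $A_\theta=2+\tau|1-e^{i\theta}|$. By (2), $\mathbb E_\mu A_\theta^2\le16$. For every integer $r$,
$$|1-e^{i\theta r}|\le A_\theta\min(|r|_k/\tau,1).\tag{3}$$

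**The relaxation.** For a walk $P$, let $y(P)$ be its signed sum of margins, where traversing $(a,b,y)$ from $a$ to $b$ contributes $y$. The variables are numbers $d_e\ge0$ and unit vectors $q_v^\theta\in\mathbb C^n$. Write $d(P)$ for the sum of $d_e$ along $P$. Minimize $\sum_e w_ed_e$ subject to
$$\|q_u^\theta-e^{i\theta y(P)}q_v^\theta\|^2\le2A_\theta\,d(P)\tag{4}$$
for every frequency $\theta$ and every walk $P$ from $u$ to $v$.

This is a semidefinite program. To separate (4), it suffices to find a shortest walk for each $u$, $v$ and residue $y(P)\bmod k$. That is a shortest-path problem on $V\times\mathbb Z_k$.

Given $x\in\mathbb Z_k^V$, set $q_v^\theta=e^{i\theta x_v}$ and $d_e=\min(|r_e(x)|_k/\tau,1)$. The norm in (4) is at most $2$. By (3) and the triangle inequality, it is also at most $A_\theta d(P)$. So (4) holds, and the optimum of the program is at most $\mathrm{OPT}^\circ$.

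**Smoothing.** Take an optimal solution. Fix $\theta$, omit it from the vectors, and set $\lambda=8A_\theta\sqrt{\log(4n)}$. Let $G$ be a standard Gaussian vector in $\mathbb C^n=\mathbb R^{2n}$. Define
$$\Phi_u(G)=\max_{v,\ P:u\to v}\Big[\langle G,e^{i\theta y(P)}q_v\rangle-\lambda d(P)\Big],\qquad \bar q_u=\mathbb E[G\,\Phi_u(G)].$$
Only one shortest walk per endpoint and residue matters. So $\Phi_u$ is a maximum of finitely many affine functions.

Consider $e=(a,b,y)$, and let $\omega=e^{i\theta y}$. Prepending $e$ to a walk, in either direction, shows that
$$|\Phi_a(G)-\Phi_b(\omega^{-1}G)|\le\lambda d_e.$$
Rotation invariance gives $\mathbb E[G\,\Phi_b(\omega^{-1}G)]=\omega\bar q_b$. Taking inner products with unit vectors, we obtain
$$\|\bar q_a-\omega\bar q_b\|\le\lambda d_e.\tag{5}$$

Next we show that $\bar q_u$ is not short. Let $p(G)=e^{i\theta y(P)}q_v$ be the vector attaining the maximum in $\Phi_u(G)$. Gaussian integration by parts gives $\bar q_u=\mathbb E\nabla\Phi_u(G)=\mathbb E\,p(G)$. Comparing with the empty walk and using (4),
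$$\langle G,p(G)-q_u\rangle\ge\lambda d(P)\ge\frac{\lambda}{2A_\theta}\|p(G)-q_u\|^2.$$

Let $H$ be the maximum, over $v$, of the norm of the projection of $G$ onto the complex span of $q_u$ and $q_v$. The last display implies $\|p(G)-q_u\|\le2A_\theta H/\lambda$. Each span has real dimension at most four, so $\mathbb E e^{H^2/4}\le4n$, and hence $\mathbb EH\le2\sqrt{\log(4n)}$. It follows that $\|\bar q_u-q_u\|\le1/2$, so $\|\bar q_u\|\ge1/2$.

Set $z_u^\theta=\bar q_u/\|\bar q_u\|$. By (1) and (5), $\|z_a^\theta-\omega z_b^\theta\|\le2\lambda d_e$. Squaring and averaging over $\theta$ shows that a vector solution exists with lengths
$$\ell_e=64\sqrt{\log(4n)}\,d_e+\frac{w_{\min}}{\tau W}.$$
A second semidefinite program, with these lengths fixed, finds one. Since $\mathrm{OPT}^\circ\ge w_{\min}/\tau$, its volume is as claimed. □

### A.3 The Closed-Walk Inequality

A *density matrix* is a positive semidefinite matrix $\rho$ of trace one. Its entropy is $S(\rho)=-\operatorname{tr}\rho\log\rho$. The Gibbs variational principle states that, for Hermitian $H$,
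$$\log\operatorname{tr}e^{-H}\ge S(\rho)-\operatorname{tr}H\rho,\tag{6}$$
with equality when $\rho$ is proportional to $e^{-H}$.

*Proof of Lemma 4.* Let $\rho=e^{-tL_0}/Z(t)$. Fix $\theta$. Let $\Lambda_j$ be the diagonal matrix whose $v$-th entry is the $j$-th coordinate of $z_v^\theta$, and put
$$\rho_\theta=\sum_j\Lambda_j\rho\Lambda_j^*.$$

The vectors have unit norm, so $\sum_j\Lambda_j\Lambda_j^*=\sum_j\Lambda_j^*\Lambda_j=I$. Let $(\psi_l)$ and $(\psi'_h)$ be orthonormal eigenbases of $\rho$ and $\rho_\theta$. The matrix with entries $\sum_j|(\psi'_h)^*\Lambda_j\psi_l|^2$ is then doubly stochastic, and it maps the eigenvalues of $\rho$ to those of $\rho_\theta$. Hence $S(\rho_\theta)\ge S(\rho)$.

Write $\delta_{e,\theta}=\|z_a^\theta-e^{i\theta y}z_b^\theta\|$. Decompose $\rho$ into real rank-one matrices, apply (1), and use $\alpha\alpha'\le(\alpha^2+\alpha'^2)/2$. This gives
$$\operatorname{tr}L_\theta\rho_\theta\le\operatorname{tr}L_0\rho+\frac12\sum_{e=(a,b,y)}c_e\delta_{e,\theta}^2\Big(\frac{\rho_{aa}}{m_a}+\frac{\rho_{bb}}{m_b}\Big).$$
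We have $\mathbb E_\mu\delta_{e,\theta}^2\le\ell_e^2$ and $\sum_{e\ni v}c_e\ell_e^2=m_v$. So the last term has mean at most $1/2$. Jensen's inequality and (6) now give
$$\log\widehat Z(t)\ge\mathbb E_\mu\big[S(\rho_\theta)-t\operatorname{tr}L_\theta\rho_\theta\big]\ge S(\rho)-t\operatorname{tr}L_0\rho-\frac t2=\log Z(t)-\frac t2.\qquad\square$$

### A.4 The Rounding

We need a stable way to extract one score from a mass function $Q:\mathbb Z_k\to[0,\infty)$. Call $s,s'$ *far* if $|s-s'|_k\ge3\tau$. Define the *spread* of $Q$ by
$$\sigma(Q)=\frac1{\|Q\|_1}\sum_{(s,s')\text{ far}}Q(s)Q(s'),\qquad\sigma(0)=0.$$

**Lemma 5.** *We can assign to each $Q$ a height $h(Q)\ge0$ and, when $h(Q)>0$, a center $x(Q)\in\mathbb R/k\mathbb Z$, with the following properties. Translating $Q$ preserves its height and translates its center. Moreover,*
$$\|Q\|_1-2\sigma(Q)\le h(Q)\le\|Q\|_1,$$
*and for all $Q,Q'$,*
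$$|h(Q)-h(Q')|+\min(h(Q),h(Q'))\cdot\min\Big(\frac{|x(Q)-x(Q')|_k}{\tau},1\Big)\le65\|Q-Q'\|_1.$$

*Proof.* Let $\gamma_Q(s)$ be the fraction of the mass of $Q$ that is far from $s$. Put
$$Q^\flat(s)=Q(s)(1-2\gamma_Q(s))_+,\qquad h(Q)=\|Q^\flat\|_1,$$
with $0^\flat=0$. The bounds on $h(Q)$ are immediate.

Each point in the support of $Q^\flat$ has more than half the mass of $Q$ at distance less than $3\tau$. So any two support points are at distance less than $6\tau$. Choose one support point, represent the others by integers within $6\tau$ of it, and let $x(Q)$ be their $Q^\flat$-weighted mean. Since $k\ge20\tau$, the result modulo $k$ does not depend on the choice.

For nonzero mass functions,
$$\left\|\frac Q{\|Q\|_1}-\frac{Q'}{\|Q'\|_1}\right\|_1\le\frac{2\|Q-Q'\|_1}{\max(\|Q\|_1,\|Q'\|_1)}.\tag{7}$$
The left side bounds $|\gamma_Q(s)-\gamma_{Q'}(s)|$ for every $s$. Hence
$$D:=\|Q^\flat-Q'^\flat\|_1\le5\|Q-Q'\|_1,$$
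which also holds if either function is zero.

The difference of the heights is at most $D$. If $Q^\flat$ and $Q'^\flat$ have disjoint supports, the second term in the lemma is also at most $D$. Otherwise, compute both centers from a common support point. Applying (7) to $Q^\flat$ and $Q'^\flat$ bounds their distance by $12\tau D/\max(h(Q),h(Q'))$. In both cases the total is at most $13D$. □

*Proof of Theorem 2.* Set $t=\sqrt{\log n}\ge1$ and $\beta=\sqrt{t+8}$. Write $Z=Z(t)$ and $\widehat Z=\widehat Z(t)$.

Suppose scores have been assigned to a set $S\subseteq V$. Its *charge* is the weight of the results leaving $S$, plus the circular truncated loss of the results inside $S$. We will find a scored set with
$$\operatorname{charge}(S)<1000\sqrt t\,\sum_{v\in S}m_v.\tag{8}$$

This suffices. Fix the scores on $S$, delete $S$ and its incident results, and repeat. In each round keep $t$ and the remaining vectors, recompute $m_v$, and give isolated contestants arbitrary scores. The final loss is at most the sum of the charges. Each result contributes at most $2w_e\ell_e$ to the sums in (8) over all rounds, which gives the claimed bound.

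**Step 1: run the walk on pairs of a contestant and a score.** Define $\widehat L$ on $\mathbb R^{V\times\mathbb Z_k}$ by
$$\langle f,\widehat Lf\rangle=\sum_{e=(a,b,y)}c_e\sum_s\Big(\frac{f(a,s+y)}{\sqrt{m_a}}-\frac{f(b,s)}{\sqrt{m_b}}\Big)^2.$$
The Fourier transform in $s$ decomposes $\widehat L$ into the blocks $L_\theta$. Its off-diagonal entries are nonpositive, so $e^{-t\widehat L/2}$ has nonnegative entries.

For each contestant $u$, with indicator vector $\mathbf 1_u$, let
$$f^u=e^{-t\widehat L/2}(\mathbf 1_u\otimes\eta)\ge0.$$
By Parseval's identity,
$$\sum_u\|f^u\|^2=\widehat Z,\qquad\sum_u\langle f^u,\widehat Lf^u\rangle=-\widehat Z'(t).$$
The function $\log\widehat Z(\cdot)$ is convex, and $\widehat Z(0)\le n$. Also $Z\ge1$, since $L_0$ annihilates $(\sqrt{m_v})_v$. Lemma 4 therefore gives
$$\sum_u\langle f^u,\widehat Lf^u\rangle\le\widehat Z\cdot\frac{\log n-\log\widehat Z}{t}\le\Big(t+\frac12\Big)\widehat Z.\tag{9}$$

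Let $g(u,v)=(e^{-tL_0/2})_{vu}$, so that $\sum_{u,v}g(u,v)^2=Z$. Because $\widehat L$ commutes with translations of the score, $f^u(v,\cdot)$ is a nonnegative combination of translates of $\eta$. Taking frequency zero shows that its coefficients sum to $g(u,v)$.

**Step 2: reweight the candidate scores.** Define unit vectors
$$\zeta(v,s)=\bigoplus_\theta\sqrt{\mu(\theta)}\,e^{-i\theta s}z_v^\theta.$$
By Definition 2, $\|\zeta(a,s+y)-\zeta(b,s)\|\le\ell_e$. Also,
$$\langle\zeta(v,s),\zeta(v,s')\rangle=\sum_j\eta(j)\eta(j+s-s').$$
This inner product is zero when $|s-s'|_k\ge2\tau$. By (2), it is at least $1-3|s-s'|_k^2/(2\tau^2)$, and so at least $3/4$ when $|s-s'|_k\le\tau/3$.

Draw a standard Gaussian vector $G$, and set
$$F^u(v,s)=f^u(v,s)\exp\big(\beta\langle G,\zeta(v,s)\rangle-\beta^2\big).$$
Each exponential factor has second moment $1$. The factors for $\zeta$ and $\zeta'$ have expected product $e^{-\beta^2\|\zeta-\zeta'\|^2/2}\ge1-\beta^2\|\zeta-\zeta'\|^2/2$. Using $\sum_{e\ni v}c_e\ell_e^2=m_v$ again, we get
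$$\mathbb E\langle F^u,\widehat LF^u\rangle\le\langle f^u,\widehat Lf^u\rangle+\frac{\beta^2}2\|f^u\|^2.$$
Together with (9), this yields
$$\mathbb E\sum_u\|F^u\|^2=\widehat Z,\qquad\mathbb E\sum_u\langle F^u,\widehat LF^u\rangle\le6t\widehat Z.\tag{10}$$

**Step 3: bound the spread.** Fix $u,v$, and abbreviate $f(s)=f^u(v,s)$, $F(s)=F^u(v,s)$ and $\zeta_s=\zeta(v,s)$. Partition $\mathbb Z_k$ into blocks of $\lceil\tau/3\rceil$ consecutive points, with at most one shorter block. For a block $I$, let $B_I=\sum_{s\in I}F(s)^2$, and choose any $o\in I$. By Cauchy–Schwarz,
$$\begin{aligned}
\big(\mathbb E\sqrt{B_I}\big)^2
&\le\mathbb E\big[B_Ie^{-\beta\langle G,\zeta_o\rangle}\big]\;\mathbb E\,e^{\beta\langle G,\zeta_o\rangle}\\
&=\sum_{s\in I}f(s)^2e^{\beta^2(1-2\langle\zeta_s,\zeta_o\rangle)}
\ \le\ e^{-\beta^2/2}\|f|_I\|^2.
\end{aligned}$$

A translate of $\eta$ meets at most nine blocks, so its block norms sum to at most $3$. By Step 1, $\sum_I\|f|_I\|\le3g(u,v)$.

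Suppose a point of $I$ is far from a point of $J$. Then the two blocks are at distance at least $2\tau$, so $B_I$ and $B_J$ are independent. Moreover, $B_IB_J/\sum_sF(s)^2\le\sqrt{B_IB_J}$. Summing over such pairs of blocks gives $\mathbb E\,\sigma(F^2)\le9e^{-\beta^2/2}g(u,v)^2$. Now sum over $u,v$ and apply Lemma 4:
$$\mathbb E\sum_{u,v}\sigma\big(F^u(v,\cdot)^2\big)\le9e^{-4}e^{-t/2}Z\le\widehat Z/4.\tag{11}$$

**Step 4: choose a level set.** Apply Lemma 5 to $Q_v^u=F^u(v,\cdot)^2/m_v$. For $\lambda>0$, let $S_\lambda^u=\{v:h(Q_v^u)>\lambda\}$, and give each member $v$ the score $x(Q_v^u)$. Define
$$M=\sum_u\int_0^\infty\sum_{v\in S_\lambda^u}m_v\,d\lambda=\sum_{u,v}m_vh(Q_v^u),\qquad \Gamma=\sum_u\int_0^\infty\operatorname{charge}(S_\lambda^u)\,d\lambda.$$
The spread is homogeneous of degree one. So Lemma 5, (10) and (11) imply $\mathbb EM\ge\widehat Z/2$.

For a fixed $u$, Lemma 5 bounds the integrated charge by
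$$65\sum_{e=(a,b,y)}w_e\|Q_a^u(\cdot+y)-Q_b^u\|_1\le65\sqrt{2\langle F^u,\widehat LF^u\rangle\,\|F^u\|^2}.$$
To see this inequality, factor each difference of squares and apply Cauchy–Schwarz with $w_e=\sqrt{c_e}\sqrt{w_e\ell_e}$. Another application of Cauchy–Schwarz, with (10), gives $\mathbb E\Gamma\le65\sqrt{12t}\,\widehat Z\le250\sqrt t\,\widehat Z$.

Hence $X=M-\Gamma/(1000\sqrt t)$ has mean at least $\widehat Z/4$. Whenever $X>0$, one of the at most $n^2$ nonempty level sets satisfies (8).

**Step 5: running time.** We have $X\le N:=\sum_u\|F^u\|^2$. Minkowski's inequality gives $(\mathbb EN^2)^{1/2}\le e^{2\beta^2}\widehat Z$. Therefore
$$\widehat Z/4\le\mathbb E\big[N\mathbf 1_{X>0}\big]\le e^{2\beta^2}\widehat Z\sqrt{\Pr[X>0]}.$$
So $\Pr[X>0]\ge e^{-4\beta^2}/16=e^{-O(\sqrt{\log n})}$. We resample $G$ until some level set satisfies (8), which we check directly. The expected number of samples is $n^{o(1)}$. □

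### A.5 Putting the Pieces Together

*Proof of Theorem 1.* Let $R=nY$. For each $\tau\in\{1,\dots,R\}$, take $k$ as in Lemma 2. If the equations are consistent modulo $k$, solve them by propagation. Otherwise apply Lemma 3 and Theorem 2. In either case, Lemma 2 gives a real vector $x^\tau$ with
$$T_\tau(x^\tau)\le O(\log^{3/4}n)\inf T_\tau.$$
Combine these vectors by Lemma 1, and apply shifted rounding.

Next, sort the scores and shrink every gap larger than $Y$ to $Y$. This increases no absolute residual, and afterwards all absolute residuals are at most $R$. Output the resulting integer vector $x$. It satisfies $\mathbb E\,T_\tau(x)\le O(\log^{3/4}n)\inf T_\tau$ for every integer $\tau\le R$.

Let $\bar\phi$ interpolate $\phi$ linearly between consecutive integers. Concavity and monotonicity give coefficients $\gamma_\tau\ge0$ such that, on $[0,R]$,
$$\phi(r)\ge\bar\phi(r)=\sum_{\tau=1}^R\gamma_\tau\min(r/\tau,1),$$
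with equality at integers. Thus $\operatorname{cost}_\phi(x)=\sum_\tau\gamma_\tau T_\tau(x)$. Shrinking the gaps of any competitor $x'\in\mathbb R^V$ shows that $\operatorname{cost}_\phi(x')\ge\sum_\tau\gamma_\tau\inf T_\tau$. The theorem follows. □

*Proof of Corollary 1.* Take $\tau=1$. By Lemma 2 and shifted rounding, it suffices to treat equations modulo $k$. For $k<20$, the bounds follow from the $O(\sqrt{\log n\log k})$ ratio of [8] and the $O(\sqrt{\varepsilon\log k})$ guarantee of [5]. Consistent instances are solved by propagation. So assume $k\ge20$ and $\varepsilon\ge w_{\min}/W$.

Lemma 3 gives a vector solution of volume $O(\varepsilon W\sqrt{\log n})$. To get a second one, minimize
$$\sum_e w_e\,\mathbb E_\mu\|z_a^\theta-e^{i\theta y}z_b^\theta\|^2$$
over unit vectors. An optimal assignment, with $z_v^\theta=e^{i\theta x_v}$, has value $2\varepsilon W$. Add $w_{\min}/W$ to each resulting length. By Cauchy–Schwarz, the volume is $O(\sqrt\varepsilon\,W)$.

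Apply Theorem 2 to the solution of smaller volume. Then take the best outcome of shifted rounding, of which there are at most $n+1$. □

## B Extension to General Unique Games

*Proof of Theorem 3.* Satisfiable games are solved by propagation, so assume $\varepsilon\ge\gamma:=w_{\min}/W$.

**The relaxation.** The standard semidefinite program has real vectors $z_{v,i}$, orthogonal for each fixed $v$, whose squared norms $p_{v,i}$ sum to one over $i$. It minimizes $\sum_e w_e\ell_e^2$, where
$$\ell_e^2=\sum_i\|z_{a,\pi(i)}-z_{b,i}\|^2.$$
Its value is at most $2\varepsilon W$. Scale all vectors by $\sqrt{1-\gamma}$, and give each a private new coordinate equal to $\sqrt{\gamma/k}$. Now all $p_{v,i}$ and $\ell_e$ are positive, and $\sum_e w_e\ell_e\le2\sqrt\varepsilon\,W$.

Define $c_e,m_v,L_0,t,Z$ and $g$ as in Appendix A. Define $\widehat L$ as before, with $\pi(s)$ in place of $s+y$. Put $\zeta(v,i)=z_{v,i}/\|z_{v,i}\|$ and $P=\operatorname{diag}(p_{v,i})$. Let $U$ be the diagonal matrix with entries
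$$U(v,i)=\frac1{m_v}\sum_{e\ni v}c_e\|\zeta(v,i)-\zeta(v',i')\|^2,$$
where $e$ matches $(v,i)$ to $(v',i')$. For nonzero vectors $z,z'$ with directions $\zeta,\zeta'$, we have $\|z\|\,\|\zeta-\zeta'\|\le2\|z-z'\|$. Hence $\sum_ip_{v,i}U(v,i)\le4$. Define
$$\Xi(r,s)=\operatorname{tr}\exp(\log P-r\widehat L-sU).$$
By (6), $\log\Xi$ is a maximum of affine functions, so it is convex.

**The closed-walk inequality.** Define a map $\Psi$ by
$$\Psi(A)_{(u,i),(v,j)}=A_{uv}\langle z_{u,i},z_{v,j}\rangle.$$
It is completely positive and trace-preserving, and $\Psi(I)=P$. Such maps do not increase the relative entropy $\operatorname{tr}A(\log A-\log B)$ [16]. Take $A=\rho=e^{-tL_0}/Z$ and $B=I$, and write $\rho'=\Psi(\rho)$. We obtain
$$S(\rho')+\operatorname{tr}\rho'\log P\ge S(\rho).$$
Identity (1) gives $\operatorname{tr}\widehat L\rho'\le\operatorname{tr}L_0\rho+1/2$, as in Lemma 4. Also $\operatorname{tr}U\rho'\le4$. By (6),
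$$\Xi(t,t)\ge e^{-9t/2}Z.\tag{12}$$

**The walk.** Let $K=\exp((\log P-t\widehat L-tU)/2)$, which has nonnegative entries. We claim that
$$\sum_i\Big(\sum_jK_{(v,j),(u,i)}\Big)^2\le g(u,v)^2.\tag{13}$$
By the Lie product formula,
$$K=\lim_{N\to\infty}\Big[(Pe^{-tU})^{1/(2N)}\Big(I-\frac{t\widehat L}{2N}\Big)\Big]^N.$$

For large $N$, expand this product over $N$-step walks $\omega$ from $u$ to $v$, allowing pauses. Their weights $a(\omega)$ under $I-tL_0/(2N)$ are nonnegative, and their sum tends to $g(u,v)$. Each starting label $i$ determines the labels along $\omega$. Let $q_i(\omega)$ be the product of the entries of $(Pe^{-tU})^{1/(2N)}$ along this labeled walk.

Since $U\ge0$, $q_i(\omega)^2$ is at most the geometric mean of the values of $p$ along the labeled walk, and hence at most their arithmetic mean. At every step, distinct starting labels have distinct current labels. Thus $\sum_iq_i(\omega)^2\le1$. Cauchy–Schwarz gives
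$$\sum_i\Big(\sum_\omega a(\omega)q_i(\omega)\Big)^2\le\Big(\sum_\omega a(\omega)\Big)^2,$$
which proves (13).

The same argument with $U=0$ gives $\Xi(t,0)\le Z$. Also $\Xi(0,t)\le\operatorname{tr}P\le n$. Let $f$ range over the columns of $K$, and write $\Xi=\Xi(t,t)$. Convexity in each variable, together with (12), gives
$$\sum_f\|f\|^2=\Xi,\qquad\sum_f\langle f,\widehat Lf\rangle\le\Big(t+\frac92\Big)\Xi,\qquad\sum_f\langle f,Uf\rangle\le\frac92\,\Xi.$$

**The rounding.** Reweight each column $f$ as in Step 2 of the proof of Theorem 2, now with $\beta^2=9t/2+2$. The expected energy $\langle F,\widehat LF\rangle$ exceeds that of $f$ by at most $\beta^2\langle f,Uf\rangle/2$. So the total expected energy is $O(t)\,\Xi$, and the total expected squared norm is $\Xi$.

In Lemma 5, let "far" mean "different". Then $Q^\flat$ is supported on at most one label, which we take as the center. The lemma holds with the truncated distance replaced by the indicator that the centers differ, because different centers have disjoint supports.

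We have $\sigma(Q)\le\sum_{i\ne j}\sqrt{Q(i)Q(j)}$, and the vectors $\zeta(v,\cdot)$ are orthonormal. By (13) and (12), the total expected spread is therefore at most $e^{-\beta^2}Z\le\Xi/4$.

Steps 4 and 5 now apply with $\Xi$ in place of $\widehat Z$, and with the $nk$ columns in place of the functions $f^u$. They produce a labeled set $S$ of charge $O(\sqrt t)\sum_{v\in S}m_v$. Removing such sets repeatedly gives an assignment whose violated weight is
$$O(\sqrt t)\sum_e w_e\ell_e=O(\sqrt\varepsilon\,\log^{1/4}n)\cdot W.\qquad\square$$
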